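# Strong and geometric convergence of a descent method for "quasidifferentiable" differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a boundary value problem for a differential inclusion whose support function is a sum of maxima and minima of continuously differentiable functions. The trajectory must also stay on a given surface. Fominyh reduced this problem to minimizing a residual functional. He proved asymptotic stationarity of his descent method when only maxima or only minima occur, under additional hypotheses on the iterates. We modify the method, using pointwise subproblems with a friction term. Maxima and minima may now occur together, and no growth condition is needed. From any bounded starting point the iterates are uniformly bounded, and the whole sequence converges in every $L^p$, $p<\infty$. The limit satisfies the quasidifferential minimum condition up to a prescribed relative tolerance. For small friction we prove convergence to an exact solution, uniformly in time and at a geometric rate, in two situations. The first is a start near a normal or metrically regular solution. The second is any bounded start for the distance residual of a globally Lipschitz inclusion with a free right endpoint, under a uniform sliding condition on an affine surface. In these two results the surface equation is penalized in differentiated form.

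## 1. Introduction

Support functions built from maxima and minima of smooth functions appear in models of sliding modes and dry friction, and in systems whose velocity obeys several constraints at once. This paper concerns a descent method for finding a trajectory of such a differential inclusion that meets boundary conditions and lies on a surface.

Fominyh [1], continuing [2, 3], treats the trajectory and its derivative as independent variables of a residual functional. This lets him compute a descent direction separately at each time. Convergence is established in two cases:

- With maxima only [1, Theorem 6.2], a bounded level set and Lipschitz gradients of a family of auxiliary functionals are assumed.
- With minima only [1, Theorems 6.3, 6.4], the iterates and directions are assumed uniformly bounded, and stationarity is measured with $\Delta$-active functions.

In both cases every iterate must admit a finite partition of time into intervals of constant activity. The conclusion is that a stationarity measure has nonnegative lower limit. Convergence of the iterates is not asserted.

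Among related results, Dolgopolik [4] proves asymptotic stationarity of codifferential descent in Hilbert spaces, with rates for a special class of functions. Limit points of methods for nonsmooth nonconvex control problems are studied in [5, 6]. Dry friction is known to force convergence to approximate critical points. See [7], the $\ell^1$ friction in [8], and [9] for differentiable and weakly convex objectives. The consistency theorems of [10] for distance residuals of inclusions assume that the residual tends to zero. For a Lipschitz Cauchy problem without a surface, Filippov's successive approximations [11] already give a solution.

We keep the separation of variables and the pointwise subproblems, but change the step. The results are as follows.

1. For maxima and minima together, the whole sequence converges strongly, with no hypotheses on the iterates (Theorem 6.2). Uniform boundedness is part of the conclusion. The limit satisfies the minimum condition of [1] up to a chosen tolerance. With restarts, the stationarity conclusions of [1, Theorems 6.2, 6.4] extend to this mixed case (Corollary 6.3).
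2. For small friction, the method converges geometrically in the uniform norm to an exact solution when started near a normal or metrically regular one (Theorem 6.4). Regularity is also necessary for the stable form of this statement. For a class of Lipschitz sliding problems with a free endpoint, the convergence holds from every bounded start. A surface enters these results through its differentiated equation.
3. The residual built from support functions in [1, Remark 5.1] is quasidifferentiable even if the maximizing vector $\psi^*$ is not unique (Theorem 4.1). For such residuals this confirms the hypothesis of [1, Problem 5.2].

The finite-length argument is that of dry friction [7] and Ekeland's principle. Measuring stationarity relative to the residual is known in least squares [12]. Our subproblem is related to the quadratic regularization in [4]. Deriving linear rates from a gradient inequality or from metric regularity is classical [13, 14], and pointwise and functional regularity of control systems are compared in [15]. The new ingredients are a friction depending on both the local and the total residual, and pointwise estimates of the local residual. The first yields boundedness without growth conditions. The second turn an integral rate into a uniform one.

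## 2. Basic definitions and notations

We write $B_n$ and $S_n$ for the Euclidean unit ball and sphere, $a_+=\max\{a,0\}$, and $c(F,\psi)=\max_{f\in F}\langle f,\psi\rangle$. The norm of $L^p[0,T]$ is $\|\cdot\|_p$. Relations between functions of $t$ hold almost everywhere. Vectors of $\mathbb R^{2n}$ are split as $d=(d_x,d_z)$. The constant $C$ may change from line to line.

A function $f$ is *quasidifferentiable* at $v$ if its directional derivative has the form
$$f'(v,d)=\max_{s\in\underline\partial f(v)}\langle s,d\rangle+\min_{s\in\overline\partial f(v)}\langle s,d\rangle$$
with convex compact sets. For a functional on $L^\infty$ we use the $L^2$ scalar product and weakly compact subsets of $L^2$.

Besides the measurable selection theorems [16, Chapter 14], we use two standard tools.

*Danskin's theorem* [17, Section 4.3]. If $\ell(v,a)$ and $\nabla_v\ell(v,a)$ are continuous and $a$ ranges over a compact set, then $\min_a\ell(\cdot,a)$ has directional derivative $\min\langle\nabla_v\ell(v,a),d\rangle$, taken over the minimizing $a$. The analogous statement holds for maxima.

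*The limiting subdifferential* $\partial f$ of a locally Lipschitz function [16, 18]. It is nonempty, bounded by the Lipschitz constant, has a closed graph, and contains $0$ at a minimum point. Adding a $C^1$ function shifts it by the gradient. For $f\ge0$ one has $\partial(f^2/2)\subset f\,\partial f$. A subgradient of a finite maximum is a convex combination of subgradients of active functions.

## 3. Statement of the problem and its variational form

We seek a Lipschitz function $x:[0,T]\to\mathbb R^n$ with
$$\dot x\in F(x),\qquad e(x)=0,\qquad x(0)=x_0,\qquad P(x(T)-x_T)=0.\tag{3.1}$$
Here $P$ projects onto the coordinates in a set $J$, and $e\in C^1(\mathbb R^n;\mathbb R^o)$ satisfies $e(x_0)=0$. The value $o=0$ means that there is no surface. The right-hand side is $F=F^1\cap\dots\cap F^N$. For $v=(x,z)$ put
$$h^\nu(v)=\operatorname{dist}(z,F^\nu(x)),\qquad h=\max_\nu h^\nu.$$
Either of the two structures in [1] is allowed.

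**(A)** $N=1$, and $F$ is a product of nonempty segments $F_i$ with
$$c(F_i(x),\psi)=\sum_j\max_l f_{ijl}(x)\psi+\sum_j\min_l g_{ijl}(x,\psi),\qquad\psi=\pm1.$$
All index sets are finite, and all the functions are $C^1$ in $x$. Then
$$h(v)^2=\sum_{i}\sum_{\psi=\pm1}\big(\psi z_i-c(F_i(x),\psi)\big)_+^2.\tag{3.2}$$

**(B)** Finitely many nonempty convex compact sets $A_{jl}(x)$, $G_{jl}(x)$ are given. Their support functions, and the $x$-gradients of these, are continuous in $(x,\psi)$. The index $\nu=(\nu_j)$ chooses one $l$ for each $j$, and
$$F^\nu(x)=\sum_j\operatorname{co}\bigcup_lA_{jl}(x)+\sum_jG_{j\nu_j}(x),\qquad h^\nu(v)=\max_{\psi\in S_n}\big(\langle z,\psi\rangle-c(F^\nu(x),\psi)\big)_+.\tag{3.3}$$
Since $\min_\nu c(F^\nu,\psi)=\sum_j\max_lc(A_{jl},\psi)+\sum_j\min_lc(G_{jl},\psi)$, the function $h$ is the residual $\widetilde h$ of [1, Remark 5.1].

In both cases each $F^\nu$ is locally Lipschitz with nonempty convex compact values.

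The surface is represented by $b(v)=e(x)$, as in [1]. If $e\in C^2$, we may instead use the *differentiated form* $b(v)=e'(x)z$. Put $\Lambda=\frac12h^2+\frac12|b|^2$. For $u=(x,z)\in L^\infty$ define
$$y(t)=x_0+\int_0^tz,\qquad q=x-y,\qquad p(t)=P(y(T)-x_T)-\int_t^Tq,\qquad\xi=(q,p),$$
$$E(t)=\Lambda(u(t))+\tfrac12|q(t)|^2,\qquad I(u)=\int_0^TE\,dt+\tfrac12|p(T)|^2.$$
For either choice of $b$, we have $I(u)=0$ exactly when $x$ solves (3.1) and $z=\dot x$. We then call $u$ a *solution*. With $b=e(x)$, this is the functional $I$ of [1] in case (A), and $\widetilde I$ in case (B).

Put
$$\Phi(t,d)=\Lambda(u(t)+d)-\Lambda(u(t))+\langle\xi(t),d\rangle,\qquad K=1+T+T^2.$$
Expanding the quadratic terms and changing the order of integration gives
$$I(u+g)-I(u)=\int_0^T\Phi(t,g(t))\,dt+\frac12\Big\|g_x-\int_0^{\cdot}g_z\Big\|_2^2+\frac12\Big|P\int_0^Tg_z\Big|^2.$$
Consequently
$$0\le I(u+g)-I(u)-\int_0^T\Phi(t,g(t))\,dt\le\tfrac K2\|g\|_2^2.\tag{3.4}$$
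The definitions also give
$$|p|^2\le2(1+T)I,\tag{3.5}$$
$$\Lambda(u+d)+\tfrac12|q+d_x|^2=E+\Phi(t,d)-\langle p,d_z\rangle+\tfrac12|d_x|^2.\tag{3.6}$$

## 4. Minimum conditions for the functional $I$

We first show that
$$\Lambda=\max_\sigma\Lambda_\sigma,\qquad\Lambda_\sigma(v)=\min_{a\in\mathcal A}\ell_\sigma(v,a),\tag{4.1}$$
where $\sigma$ ranges over a finite set, $\mathcal A$ is compact, and $\ell_\sigma$, $\nabla_v\ell_\sigma$ are continuous.

In case (A), let $\sigma$ choose one function from every minimum occurring in (3.2), and let $a$ choose one from every maximum. Formula (4.1) follows because the square of the positive part is nondecreasing and $C^1$.

In case (B), take $\sigma=\nu$. The set $F^\nu$ is the union of the convex sets $F^{\nu,a}=\sum_{j,l}a_{jl}A_{jl}+\sum_jG_{j\nu_j}$, where $a$ ranges over a product of simplices. Moreover,
$$\tfrac12\operatorname{dist}^2(z,F^{\nu,a}(x))=\max_{\psi\in\mathbb R^n}\big\{\langle z,\psi\rangle-c(F^{\nu,a}(x),\psi)-\tfrac12|\psi|^2\big\}.$$
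The maximizer is unique and locally bounded, hence continuous in $(v,a)$. By Danskin's theorem this function has a $v$-gradient continuous in $(v,a)$. Adding $\frac12|b|^2$ gives $\ell_\nu$.

Let $D_\sigma(v)$ be the convex hull of the gradients $\nabla_v\ell_\sigma(v,a)$ at minimizing $a$, and let $\mathcal R(v)$ be the set of maximizing $\sigma$. Then
$$\Lambda'(v,d)=\max_{\sigma\in\mathcal R(v)}\ \min_{s\in D_\sigma(v)}\langle s,d\rangle.$$
Adding and subtracting the sum of the inner minima yields the quasidifferential
$$\overline\partial\Lambda=\sum_{\sigma\in\mathcal R}D_\sigma,\qquad\underline\partial\Lambda=\operatorname{co}\bigcup_{\sigma\in\mathcal R}\Big(-\sum_{\sigma'\in\mathcal R\setminus\{\sigma\}}D_{\sigma'}\Big).\tag{4.2}$$

**Theorem 4.1.** *In cases (A) and (B), the functional $I$ is quasidifferentiable at every $u\in L^\infty$. Its subdifferential and superdifferential consist of the measurable selections of $\xi(t)+\underline\partial\Lambda(u(t))$ and of $\overline\partial\Lambda(u(t))$, respectively.*

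*Proof.* The function $\Lambda$ is locally Lipschitz. By (3.4) and dominated convergence,
$$I'(u,g)=\int_0^T\big(\Lambda'(u,g)+\langle\xi,g\rangle\big)\,dt,\qquad g\in L^\infty.$$
The maps $D_\sigma$ and $\mathcal R$ are upper semicontinuous, so the sets (4.2) are bounded and measurable along $u$. Their selections form bounded closed convex subsets of $L^2$, which are weakly compact. The pointwise maximum and minimum are attained by measurable selections. ∎

No partition of time is needed. For continuously codifferentiable integrands, as in case (A), this is known from the work of Dolgopolik [19]. The additional point here is case (B) without uniqueness of $\psi^*$.

For a function $\theta\ge0$, consider the *minimum condition with tolerance $\theta$*:
$$-\overline\partial\Lambda(u(t))\subset\xi(t)+\underline\partial\Lambda(u(t))+\theta(t)B_{2n}.\tag{4.3}$$
Comparing support functions shows that it is equivalent to
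$$\Lambda'(u(t),d)+\langle\xi(t),d\rangle\ge-\theta(t)|d|\qquad\text{for all }d.\tag{4.4}$$
Thus it does not depend on the quasidifferential chosen. For $\theta=0$ it is the condition of [1, Theorem 4.3].

**Corollary 4.2.** *A local minimizer of $I$ in $L^\infty$ satisfies (4.3) with $\theta=0$.*

*Proof.* Otherwise some rational $d$ violates (4.4) on a set $S$ of positive measure, and $I'(u,d\mathbf 1_S)<0$. ∎

For sliding motions the condition is also sufficient at low levels of $I$, with the surface penalty of [1] unchanged.

**Theorem 4.3.** *Let $N=1$, $J=\emptyset$, let $F$ be globally Lipschitz, and let $b=e(x)=H(x-x_0)$ for a matrix $H$. Suppose that $0\in\operatorname{int}HF(x(t))$ for every solution and every $t$. Then there are $I_*\in(0,1]$ and $C$ such that $I(u)\le I_*$ and (4.3) imply*
$$I(u)\le C\big(\|\theta\|_2+\|\theta\|_2^2\big).$$

*Proof.* Let $L$ be the Lipschitz constant of $F$. If $I(u^j)\to0$, Gronwall's inequality bounds $z^j$ in $L^2$. Along a subsequence, $z^j$ converges weakly and $y^j$ uniformly. The limit is a solution because $F$ has convex values. The same argument shows that the solution trajectories form a compact set. Hence there are $\omega,D>0$ such that, for small $I(u)$,
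$$\omega B_o\subset HF(y(t)),\qquad F(y(t))\subset DB_n.$$
Also $\|e(y)\|_\infty\to0$ as $I(u)\to0$.

Let $r$ be $z$ minus its projection onto $F(x)$. Put
$$a=q+H^{\top}e(x),\qquad\mu(t)=-\int_t^Te(x),\qquad\vartheta=r-H^\top\mu=r+p+\int_t^Ta.$$
Taking $d_x=0$ and then $d_z=0$ in (4.4) gives $|r+p|\le\theta$ and $|a|\le L|r|+\theta$. By Gronwall's inequality,
$$|\vartheta(t)|\le\theta(t)+C\|\theta\|_2+C\int_t^T|\mu|.\tag{4.5}$$
Since $\|\mu\|_\infty\le\sqrt{2TI}$, it follows that
$$\|\vartheta\|_2^2+\|r\|_2^2+\|a\|_2^2\le C\big(\sqrt I\,\|\mu\|_1+\|\theta\|_2^2\big).\tag{4.6}$$

We estimate $\langle r,z\rangle$ from both sides:
$$\langle r,z\rangle\ge c(F(x),r)\ge\omega|\mu|-D|\vartheta|-L|q||r|,$$
$$\langle r,z\rangle\le\langle\mu,Hz\rangle+|\vartheta|\big(D+L|q|+|r|\big).$$
Therefore
$$\omega|\mu|\le\langle\mu,Hz\rangle+2D|\vartheta|+\tfrac14|q|^2+C(|r|^2+|\vartheta|^2).$$
Multiply by $W(t)=\exp(\lambda t)$ and integrate. Since $Hz=\frac d{dt}e(y)$, $e(y(0))=0$ and $\mu(T)=0$,
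$$\int W\langle\mu,Hz\rangle=-\int W\langle e(x),e(y)\rangle-\lambda\int W\langle\mu,e(y)\rangle.$$
Here
$$\langle e(x),e(y)\rangle=|e(x)|^2+|q|^2-\langle a,q\rangle\ge|e(x)|^2+\tfrac12|q|^2-\tfrac12|a|^2.$$
Use (4.5), (4.6) and $\int_0^TW(t)\int_t^T|\mu|\,ds\,dt\le\lambda^{-1}\int W|\mu|$. With $C$ independent of $\lambda$, we obtain
$$\int W\big(\omega|\mu|+|e(x)|^2+\tfrac14|q|^2\big)\le\Big(\frac C\lambda+\lambda\|e(y)\|_\infty+CW(T)\sqrt I\Big)\int W|\mu|+CW(T)\big(\|\theta\|_2+\|\theta\|_2^2\big).$$
Choose $\lambda$ large and then $I_*$ small, so that the coefficient of $\int W|\mu|$ on the right is at most $\omega/2$. Together with (4.6), this gives the required bound on every term of $I$. ∎

## 5. Problems having the descent property

We also need perturbed problems. Let $\zeta=(\eta_1,\dots,\eta_N,\beta,\gamma,w)$, where $w$ lies in the range of $P$ and the other components are in $L^\infty$. Problem $(\mathrm P_\zeta)$ is to find $u\in L^\infty$ with
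$$z-\eta_\nu\in F^\nu(x)\ \ \forall\nu,\qquad b(u)=\beta,\qquad x-y=\gamma,\qquad P(y(T)-x_T)=w.$$
Put $|\zeta(t)|^2=\max_\nu|\eta_\nu(t)|^2+|\beta(t)|^2+|\gamma(t)|^2$, and
$$\|\zeta\|_2^2=\int_0^T|\zeta(t)|^2dt+|w|^2,\qquad\|\zeta\|_\infty=\max\{\operatorname{ess\,sup}|\zeta(t)|,\,|w|\}.$$
The functional $I_\zeta$ is defined as in Section 3, with $h^\nu(x,z-\eta_\nu)$, $b-\beta$, $q=x-y-\gamma$ and $p(T)=P(y(T)-x_T)-w$. Relations (3.4)–(3.6) remain valid. We usually omit the index $\zeta$ and the resulting dependence of $\Lambda$ on $t$.

Put
$$\Pi_M(t)=\max_{d\in\mathbb R^{2n}}\{-\Phi(t,d)-M|d|^2\}\ge0.$$
The pair $(u,\zeta)$ has the *descent property* with constant $\alpha\in(0,1]$ if, for all $M\ge1$,
$$M\int_0^T\Pi_M\,dt\ge\alpha I,\qquad M\Pi_M(t)\ge\alpha E(t)-I/\alpha.\tag{5.1}$$
The first inequality is of Polyak's type. The second will give uniform convergence. We say that the property holds *near* a solution $u^*$ if it holds with one $\alpha$ whenever $\|u-u^*\|_\infty$ and $\|\zeta\|_\infty$ are small enough.

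By the rules of Section 2, every $s\in\partial\Lambda(v)$ has the form
$$s=\sum_\nu\lambda_\nu s^\nu+b'(v)^\top\mu,\qquad\lambda_\nu\ge0,\quad s^\nu\in\partial h^\nu(x,z-\eta_\nu),\quad|s^\nu_z|=1\text{ if }\lambda_\nu>0,\tag{5.2}$$
with $\sum\lambda_\nu=h$ and $\mu=b-\beta$. To see the last condition in (5.2), note that $s^\nu_z$ is a subgradient of the convex function $h^\nu(x,\cdot)$. This holds for Fréchet subgradients and passes to limits. So $s_z^\nu$ is the unit vector pointing away from the projection when the distance is positive, and a normal to $F^\nu(x)$ otherwise.

**Lemma 5.1.** *Let $M\ge1$ and let $\hat d(t)$ be a measurable minimizer of $\Phi(t,d)+2M|d|^2$. Put $\vartheta=4M\hat d$ and $s=-\xi-\vartheta$. Then*
$$s\in\partial\Lambda(u+\hat d),\qquad|\vartheta|^2\le16M\Pi_M,\qquad|\hat d|\le\sqrt{\Lambda(u)}+|\xi|.$$
*Suppose also that $\sqrt\Lambda$ is $L$-Lipschitz on the segment from $u(t)$ to $u(t)+\hat d(t)$, and that at $v=u(t)+\hat d(t)$*
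$$\sqrt{\Lambda(v)}+|s_x|\le L|s_z|.\tag{5.3}$$
*Then*
$$\sqrt E\le(2L+1)(|p|+|\vartheta|),\tag{5.4}$$
*and the second inequality of (5.1) holds with $\alpha$ depending only on $L$ and $T$.*

*Proof.* The inclusion is the minimum condition for $\hat d$. Comparison with $d=0$ gives $\Phi(t,\hat d)\le-2M|\hat d|^2$. Hence $\Pi_M\ge M|\hat d|^2$ and $2|\hat d|^2\le\Lambda(u)+|\xi||\hat d|$, which gives both bounds. Next,
$$\sqrt E\le\sqrt{\Lambda(v)}+L|\hat d|+|s_x|+|\vartheta|,\qquad|s_z|\le|p|+|\vartheta|.$$
This proves (5.4). Square it and use (3.5) for the last assertion. ∎

Our first class of problems is given by a global condition.

**(G)** $N=1$, $J=\emptyset$, and $F$ is globally Lipschitz. Either there is no surface, or $e(x)=H(x-x_0)$, $b=Hz$, and for some $\omega>0$
$$\omega\,\operatorname{diam}F(x)\,B_o\subset HF(x)\qquad\text{for all }x.$$

**Proposition 5.2.** *Under (G), all pairs $(u,0)$, $u\in L^\infty$, have the descent property with one constant $\alpha$.*

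*Proof.* The function $\sqrt\Lambda$ is globally Lipschitz. Let $f$ be the projection of $z$ onto $F(x)$, and put $r=z-f$, $\mu=Hz$, $D=\operatorname{diam}F(x)$. By (5.2), each $s\in\partial\Lambda(v)$ satisfies $s_z=r+H^\top\mu$ and $|s_x|\le C|r|$. Without a surface, take $\mu=0$.

If $\mu\ne0$, choose $f'\in F(x)$ with $Hf'=-\omega D\mu/|\mu|$. Since $\langle r,f-f'\rangle\ge0$,
$$|r|^2+|\mu|^2+\omega D|\mu|\le\langle s_z,z-f'\rangle\le|s_z|(|r|+D).$$
Thus $|\mu|^2+\omega D|\mu|\le\frac14|s_z|^2+D|s_z|$, and so $|\mu|\le\max\{\frac12,\frac1\omega\}|s_z|$. It follows that (5.3) holds everywhere with one $L$.

Apply Lemma 5.1. We have $p(T)=0$ and $|\dot p|=|q|\le C(|p|+|\vartheta|)$. Gronwall's inequality gives $\|p\|_\infty\le C\|\vartheta\|_2$. By (5.4), $I\le C\|\vartheta\|_2^2\le CM\int\Pi_M$. ∎

Now allow endpoint conditions and any $N$. Let $u^*$ be a solution and $\mathcal K$ its essential range, a compact set on which $\Lambda=0$. For $v\in\mathcal K$, let $\mathcal N(v)$ consist of all sums (5.2) with $\eta_\nu=0$ and arbitrary $\lambda_\nu\ge0$, $\mu\in\mathbb R^o$. We call $u^*$ *normal* if the following two conditions hold.

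**(N1)** For $v\in\mathcal K$, the $z$-component of such a sum vanishes only when all $\lambda_\nu$ and $\mu$ vanish.

**(N2)** The only absolutely continuous $\psi$ with
$$\dot\psi(t)\in\overline{\operatorname{co}}\{a:(a,\psi(t))\in\mathcal N(u^*(t))\},\qquad\psi_j(T)=0\quad(j\notin J)\tag{5.5}$$
is $\psi\equiv0$.

Relation (5.5) is the usual partially convexified Euler–Lagrange inclusion [18, Chapter 6].

Without a surface, (N1) holds if $N=1$ or if the sets $F^\nu(x^*(t))$ have a common interior point for every $t$. Under (N1), compactness gives $|a|\le L|\psi|$ in (5.5), so $\psi$ vanishes everywhere or nowhere. Then (N2) is automatic if $J=\emptyset$. Without a surface it is also automatic if $\dot x^*\in\operatorname{int}F(x^*)$ on a set of positive measure.

**Proposition 5.3.** *The descent property holds near every normal solution.*

*Proof.* For $v$ near $\mathcal K$ and small $|\zeta(t)|$, every sum (5.2) satisfies
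$$\sum\lambda_\nu+|\mu|\le C|s_z|.\tag{5.6}$$
Otherwise normalize the left side to $1$ and pass to a limit, contradicting (N1). Inequality (5.6) implies (5.3). The vector $\hat d$ of Lemma 5.1 is uniformly small near $(u^*,0)$. That lemma therefore gives (5.4) and the second inequality of (5.1).

Suppose the first inequality fails in every neighbourhood for every $\alpha$. Then there are $(u^j,\zeta^j)\to(u^*,0)$ in $L^\infty$ and $M_j\ge1$ with
$$\tau_j:=\sqrt{I_{\zeta^j}(u^j)}>0,\qquad\|\vartheta^j\|_2/\tau_j\to0.$$
We have $\|p^j\|_\infty+\|\dot p^j\|_2\le C\tau_j$. Along a subsequence, $-p^j/\tau_j\to\psi$ uniformly, $-q^j/\tau_j\to\dot\psi$ weakly in $L^2$, and $\vartheta^j/\tau_j\to0$ almost everywhere. By (5.4),
$$\tau_j^2\le C\big(\|p^j\|_\infty^2+\|\vartheta^j\|_2^2\big),$$
so $\psi\not\equiv0$. The vector $\psi(T)$ lies in the range of $P$.

For almost every $t$ we have $s_z^j(t)/\tau_j\to\psi(t)$. By (5.6), the coefficients in (5.2) divided by $\tau_j$ are bounded. Hence $-q^j(t)/\tau_j$ is bounded, and each of its limit points $a$ satisfies $(a,\psi(t))\in\mathcal N(u^*(t))$. By Mazur's lemma, $\dot\psi(t)$ lies in the closed convex hull of these limit points. This contradicts (N2). ∎

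Finally, call a solution $u^*$ *regular* if there are $\delta>0$ and $\kappa\ge1$ with the following property. Whenever $u$ solves $(\mathrm P_{\zeta'})$ and $\|u-u^*\|_\infty,\|\zeta\|_\infty,\|\zeta'\|_\infty\le\delta$, problem $(\mathrm P_\zeta)$ has a solution $u'$ with
$$\|u'-u\|_2\le\kappa\|\zeta-\zeta'\|_2.$$
This is metric regularity with neighbourhoods in $L^\infty$ and estimates in $L^2$.

**Proposition 5.4.** *The descent property holds near every regular solution.*

*Proof.* Given $(u,\zeta)$ near $(u^*,0)$, define $\zeta'$ by
$$\eta'_\nu=z-\operatorname{proj}_{F^\nu(x)}(z-\eta_\nu),\quad\beta'=b(u),\quad\gamma'=x-y,\quad w'=P(y(T)-x_T).$$
Then $u$ solves $(\mathrm P_{\zeta'})$, $|\zeta'(t)-\zeta(t)|^2=2E(t)$, and $\|\zeta'-\zeta\|_2^2=2I$. In particular $\|\zeta'\|_\infty$ is small.

For $\tau\in(0,1]$, regularity gives a solution $u+g$ for the perturbation $\zeta'+\tau(\zeta-\zeta')$ with $\|g\|_2^2\le2\kappa^2\tau^2I$. It satisfies $I(u+g)\le(1-\tau)^2I$. By (3.4),
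$$\int\Pi_M\ge\tau I-2M\kappa^2\tau^2I.$$
The choice $\tau=1/(4M\kappa^2)$ gives $M\int\Pi_M\ge I/(8\kappa^2)$.

For the pointwise inequality, take a set $S$ of measure $|S|\le1/(4\kappa^2T)$ and put $a=(2\int_SE)^{1/2}$. Change $\zeta'(t)$ to $\zeta'(t)+\tau(\zeta(t)-\zeta'(t))$ only on $S$, and keep $w'$. Regularity gives a solution $u+g$ with $\|g\|_2\le\kappa\tau a$. The function $y$ changes by at most $\sqrt T\kappa\tau a$. Hence $\widetilde E=\Lambda(u+g)+\frac12|q+g_x|^2$ satisfies
$$\Big(2\int_S\widetilde E\Big)^{1/2}\le(1-\tau)a+\sqrt{|S|T}\,\kappa\tau a\le(1-\tau/2)a.$$
By (3.6), $\Pi_M\ge E-\widetilde E-2M|g|^2-|p|^2/(4M)$. Therefore
$$\int_S\Pi_M\ge\frac{\tau a^2}4-2M\kappa^2\tau^2a^2-\frac1{4M}\int_S|p|^2.$$
Take $\tau=1/(16M\kappa^2)$. Since $S$ is an arbitrary set of small measure,
$$M\Pi_M\ge\frac E{64\kappa^2}-\frac{|p|^2}4$$
almost everywhere. Now apply (3.5). ∎

**Remark 5.5.** If $o\ge1$ and $b=e(x)$, no solution is normal or regular. Condition (N1) fails, and $(\mathrm P_\zeta)$ is unsolvable when $\gamma=0$ and $\beta$ has a jump. This is the reason for the differentiated form.

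## 6. The descent method with friction

Define the model $m(v,d)$ by the formula for $\Lambda(v+d)$, written through (3.2) or (3.3), with every smooth constituent linearized at $v$. The constituents are $f_{ijl}$, $g_{ijl}$, $c(A_{jl}(\cdot),\psi)$, $c(G_{jl}(\cdot),\psi)$ and $b$. All maxima, minima and squares are retained. The function $m$ is continuous, and $m(v,0)=\Lambda(v)$.

**Lemma 6.1.** *For all $R,\varepsilon>0$ there is $C_0$ such that, for $|v|\le R$, $|d|\le1$ and $|\zeta(t)|\le1$,*
$$|m(v,d)-\Lambda(v+d)|\le\tfrac\varepsilon2\sqrt{\Lambda(v)}\,|d|+C_0|d|^2.$$

*Proof.* The gradients of the constituents are uniformly continuous on compact sets. Hence
$$\big|\sqrt{2m(v,d)}-\sqrt{2\Lambda(v+d)}\big|\le\varpi(|d|)|d|,$$
where $\varpi$ is bounded and $\varpi(0+)=0$. Since $\sqrt\Lambda$ is locally Lipschitz,
$$|m(v,d)-\Lambda(v+d)|\le\varpi(|d|)|d|\big(\sqrt{2\Lambda(v)}+C|d|\big).\tag{6.1}$$
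Choose $\delta>0$ with $\sqrt2\,\varpi\le\varepsilon/2$ on $(0,\delta]$. This settles the case $|d|\le\delta$. For $|d|>\delta$, the right side of (6.1) is at most $C|d|^2$. ∎

We now describe the method. Fix $\varepsilon\in(0,1]$ and $u_1\in L^\infty$. Quantities computed at $u_k$ carry the index $k$. Put
$$\theta_k(t)=\varepsilon\big(\sqrt{E_k(t)}+\sqrt{I_k}\big),$$
$$Q_M(t,d)=m(u_k(t),d)-\Lambda(u_k(t))+\langle\xi_k(t),d\rangle+\theta_k(t)|d|+M|d|^2.$$
At each $t$, try $M=1,2,4,\dots$ in turn.

1. Choose $d\in B_{2n}$, measurably in $t$, with $Q_M(t,d)\le-\pi/2$, where $\pi=-\min_{B_{2n}}Q_M(t,\cdot)\ge0$.
2. Accept $d$ if $\Phi_k(t,d)+\frac12\theta_k(t)|d|+K|d|^2\le Q_M(t,d)$.

Denote the first accepted vector by $d_k(t)$ and the corresponding $\pi$ by $\pi_k(t)$. Set $u_{k+1}=u_k+d_k$.

If $\|u_k\|_\infty\le R$, Lemma 6.1 shows that the test is passed once $M\ge K+C_0$. Thus the accepted $M$ is at most $\overline M=2(K+C_0)$.

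Step 1 is a problem in $\mathbb R^{2n}$, and half of the optimal decrease suffices. In case (A) it splits into finitely many convex problems, one for each choice of functions from the maxima. In case (B) it is convex if there are no convex hulls, and may be nonconvex otherwise.

Every accepted step satisfies
$$\Phi_k(t,d_k)+\tfrac12\theta_k|d_k|+K|d_k|^2\le-\tfrac12\pi_k.$$
Integrating and using (3.4), we get
$$I_k-I_{k+1}\ge\tfrac\varepsilon2\sqrt{I_k}\,\|d_k\|_1+\tfrac12\|d_k\|_2^2+\tfrac12\int_0^T\pi_k\,dt.\tag{6.2}$$
Let $\widetilde E_k=\Lambda(u_{k+1})+\frac12|q_k+(d_k)_x|^2$ be the local residual before $y$ is updated. Identity (3.6) and the triangle inequality give
$$\widetilde E_k\le E_k+\big(|p_k|-\tfrac12\theta_k\big)|d_k|-\tfrac12|d_k|^2-\tfrac12\pi_k,\qquad\sqrt{E_{k+1}}\le\sqrt{\widetilde E_k}+\|d_k\|_1.\tag{6.3}$$

**Theorem 6.2.** *Apply the method to $I$ in case (A) or (B), with either choice of $b$, any $u_1\in L^\infty$ and any $\varepsilon\in(0,1]$. Then*
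$$\sup_k\|u_k\|_\infty<\infty,\qquad\sum_k\|u_{k+1}-u_k\|_1\le\frac4\varepsilon\sqrt{I_1}.$$
*The sequence converges to some $u_\infty\in L^\infty$ almost everywhere and in every $L^p$, $p<\infty$. The trajectories $y_k$ converge uniformly. The limit satisfies (4.3) with*
$$\theta_\infty=\varepsilon\big(\sqrt{E_\infty}+\sqrt{I(u_\infty)}\big),\qquad\|\theta_\infty\|_2\le\varepsilon(1+\sqrt T)\sqrt{I(u_\infty)}.$$

*Proof.* By (6.2), $I_k$ does not increase and
$$\|d_k\|_1\le\tfrac4\varepsilon\big(\sqrt{I_k}-\sqrt{I_{k+1}}\big).$$
Summing gives the length estimate. Hence $u_k$ converges in $L^1$ and almost everywhere, while $y_k$ and $p_k$ converge uniformly.

By (3.5), $|p_k|\le\bar p:=\sqrt{2(1+T)I_1}$. Fix $t$ and use (6.3).

- If $\varepsilon\sqrt{E_k}\ge2\bar p$, then $\theta_k/2\ge|p_k|$, so $\widetilde E_k\le E_k$.
- Otherwise $\widetilde E_k\le4\bar p^2/\varepsilon^2+\bar p^2/2\le(3\bar p/\varepsilon)^2$.

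In both cases $\sqrt{E_{k+1}}\le\max\{\sqrt{E_k},3\bar p/\varepsilon\}+\|d_k\|_1$. By induction,
$$\|\sqrt{E_k}\|_\infty\le\max\{\|\sqrt{E_1}\|_\infty,\,3\bar p/\varepsilon\}+4\sqrt{I_1}/\varepsilon.$$
So $x_k-y_k$ and $\operatorname{dist}(z_k,F^1(x_k))$ are uniformly bounded. This bounds $x_k$, and then $z_k$, because $F^1$ is bounded on bounded sets. Dominated convergence gives convergence in $L^p$ and $I_k\to I(u_\infty)$.

One number $\overline M$ now serves all iterations, so $Q_{\overline M}(t,d)\ge-\pi_k(t)$ on $B_{2n}$. By (6.2), $\sum_k\int\pi_k<\infty$, and hence $\pi_k\to0$ almost everywhere. Passing to the limit by continuity of $m$,
$$m(u_\infty,d)-\Lambda(u_\infty)+\langle\xi_\infty,d\rangle+\theta_\infty|d|+\overline M|d|^2\ge0\qquad\forall d\in B_{2n}.$$
Replace $d$ by $\tau d$, divide by $\tau$ and let $\tau\downarrow0$. By (6.1) this yields (4.4). The bound on $\|\theta_\infty\|_2$ follows from $\int E\le I$. ∎

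To compare with [1], fix any representation (4.1). For $\Delta>0$ put
$$\Lambda'_\Delta(v,d)=\max\{\Lambda'_\sigma(v,d):\Lambda_\sigma(v)\ge\Lambda(v)-\Delta\},$$
$$\Psi_\Delta(u)=\inf_{\|g\|_2=1}\int_0^T\big(\Lambda'_\Delta(u,g)+\langle\xi,g\rangle\big)\,dt.$$
In case (A) with maxima only, this is the measure $\Psi_1$ of [1]. With minima only, it is a lower bound for the measure $\Psi_{2,\Delta}$ of [1].

**Corollary 6.3.** *In the setting of Theorem 6.2 the following hold.*

*(a) For every $\Delta>0$, $\ \liminf_k\Psi_\Delta(u_k)\ge-\varepsilon(1+\sqrt T)\sqrt{I(u_\infty)}$.*

*(b) Run the method in consecutive stages with $\varepsilon=2^{-j}$. End stage $j$ once $\Psi_{2^{-j}}\ge-2^{-j}\big(1+(1+\sqrt T)\sqrt{I_1}\big)$. Every stage is finite, and the final points $u^{(j)}$ of the stages satisfy $\liminf_j\Psi_\Delta(u^{(j)})\ge0$ for all $\Delta>0$.*

*(c) Under the assumptions of Theorem 4.3, if $I_1\le I_*$, then $I(u_\infty)\le C\varepsilon^2$, with $C$ independent of $\varepsilon$ and $u_1$.*

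*Proof.* Let $v^j\to v$ and $d^j\to d$. Choose $\sigma\in\mathcal R(v)$ with $\Lambda'_\sigma(v,d)=\Lambda'(v,d)$. This $\sigma$ is $\Delta$-active at $v^j$ for large $j$, and $D_\sigma$ is upper semicontinuous. Hence $\liminf\Lambda'_\Delta(v^j,d^j)\ge\Lambda'(v,d)$.

It follows from (4.4) that the uniformly bounded functions
$$\varsigma_k(t)=-\min_{|d|\le1}\big(\Lambda'_\Delta(u_k(t),d)+\langle\xi_k(t),d\rangle\big)\ge0$$
satisfy $\limsup\varsigma_k\le\theta_\infty$. Since $\Psi_\Delta(u_k)\ge-\|\varsigma_k\|_2$, Fatou's lemma gives (a). Part (b) follows from (a), because $I$ does not increase and $\Psi_\Delta$ is nondecreasing in $\Delta$. For (c), Theorems 4.3 and 6.2 give $I(u_\infty)\le C\varepsilon\sqrt{I(u_\infty)}$. ∎

For the problems of Section 5, a fixed small $\varepsilon$ already gives an exact solution.

**Theorem 6.4.** *(a) Under (G) there is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every $u_1\in L^\infty$, the limit $u_\infty$ is a solution, and*
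$$\|u_k-u_\infty\|_\infty\le C\rho^k,$$
*where $C$ and $\rho<1$ depend on $\varepsilon$ and $u_1$.*

*(b) In cases (A) and (B), the following properties of a solution $u^*$ are equivalent.*

- *(i) $u^*$ is regular.*
- *(ii) For each sufficiently small $\varepsilon$ there are $\delta>0$, $C$ and $\rho<1$ as follows. If $\|u_1-u^*\|_\infty\le\delta$ and $\|\zeta\|_\infty\le\delta$, then every sequence generated for $I_\zeta$ converges to a solution $u_\infty$ of $(\mathrm P_\zeta)$, and*
$$\|u_k-u_\infty\|_\infty\le C\rho^k,\qquad\|u_k-u_\infty\|_2\le C\rho^k\sqrt{I_\zeta(u_1)}.$$

*(c) Every normal solution has properties (i) and (ii).*

*Proof.* Suppose that $\|\zeta\|_\infty\le1$ and that $u_1,\dots,u_k$ are bounded by $R$ and satisfy (5.1). Assume
$$8(1+T)\varepsilon^2\le\alpha.\tag{6.4}$$
Choose $M'\ge3\overline M$ so that $M'\ge\Lambda(u)+|\xi|$ whenever $\|u\|_\infty\le R$. A maximizer in the definition of $\Pi_{M'}$ satisfies $M'|d|^2\le\Lambda(u)+|\xi||d|$, so it lies in $B_{2n}$. For $d\in B_{2n}$ and $M\le\overline M$, Lemma 6.1 gives
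$$Q_M\le\Phi_k+\tfrac32\theta_k|d|+\tfrac23M'|d|^2\le\Phi_k+M'|d|^2+2\theta_k^2/M'.$$
Thus $M'\pi_k\ge M'\Pi_{M'}-4\varepsilon^2(E_k+I_k)$. By (5.1) and (6.4),
$$M'\int\pi_k\ge\tfrac\alpha2I_k,\qquad M'\pi_k\ge\tfrac\alpha2E_k-\tfrac2\alpha I_k.$$

Put $\rho_0=\sqrt{1-\alpha/(4M')}$. From (6.2),
$$I_{k+1}\le\rho_0^2I_k,\qquad\|d_k\|_2^2\le2I_k.\tag{6.5}$$
In (6.3), use $|p_k||d_k|\le|p_k|^2+\frac14|d_k|^2$ and (3.5). This gives
$$\widetilde E_k+\tfrac14|d_k|^2\le\rho_0^2E_k+CI_k.$$
Since $\|d_k\|_1\le\sqrt{2TI_k}$, the numbers $a_k=\|\sqrt{E_k}\|_\infty$ satisfy
$$a_{k+1}\le\rho_0a_k+C\sqrt{I_k},\qquad\|d_k\|_\infty\le2a_k+C\sqrt{I_k}.$$
The same inequalities hold at all earlier indices. Fix $\rho\in(\rho_0,1)$. Solving the recursion gives
$$\|d_k\|_\infty\le C\rho^k\big(a_1+\sqrt{I_1}\big),\qquad\|d_k\|_2\le C\rho^k\sqrt{I_1},\tag{6.6}$$
with $C$ independent of $k$.

Under (G), Proposition 5.2 supplies $\alpha$, and hence $\varepsilon_0$, independently of $u_1$. Theorem 6.2 supplies $R$. Then (6.5) and (6.6) hold for all $k$, which proves (a).

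Let $u^*$ be normal or regular. By Proposition 5.3 or 5.4, (5.1) holds when $\|u-u^*\|_\infty,\|\zeta\|_\infty\le\delta_0$, for some $\delta_0\le1$. Take $R=\|u^*\|_\infty+1$ and $\varepsilon$ as in (6.4). If the initial data are within $\delta$, then $a_1+\sqrt{I_1}\le C\delta$. As long as $u_1,\dots,u_k$ stay within $\delta_0$ of $u^*$, (6.6) gives
$$\|u_{k+1}-u^*\|_\infty\le C'\delta,$$
with $C'\ge1$ independent of $k$ and $\delta$. Choose $\delta=\delta_0/C'$. By induction the iterates never leave the neighbourhood. Now (6.5) and (6.6) give (ii).

Finally, assume (ii). If $u$ solves $(\mathrm P_{\zeta'})$, then $2I_\zeta(u)\le\|\zeta-\zeta'\|_2^2$. Start the method for $I_\zeta$ at $u$. The second estimate of (ii) with $k=1$ is the inequality required for regularity. This proves (b) and (c). ∎

**Remark 6.5.** When the method is run with the differentiated form and $\zeta=0$, the uniform estimates of Theorem 6.4 show that the original functional of [1] is also $O(\rho^{2k})$ along the iterates.

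**Remark 6.6.** All convergence statements concern the modified method in continuous time. We do not claim them for the line-search method of [1], and time discretization is not analysed. In the generality of Theorem 6.2 the limit need not be a solution, and its stationarity is proved only with tolerance $\theta_\infty$.

## 7. Examples

We verify the hypotheses for two problems based on those in [1].

**Example 7.1.** Let $U=[-1,1]^o\times\{0\}\subset\mathbb R^n$, and consider
$$\dot x\in Ax+k(x)U,\qquad Hx=0,\qquad k(x)=a\sum_j|x_j|+\min\{k_1(x),k_2(x)\},$$
with $Hx_0=0$ and a free right endpoint. The functions $k_1,k_2$ are nonnegative, $C^1$ and globally Lipschitz. This is case (A) with both maxima and minima. For $k_1=k_2=0$ it is the sliding system of [1, Section 5] with equal gains.

Let $\sigma_0$ be the least singular value of the matrix formed by the first $o$ columns of $H$. Suppose that $a\sigma_0>\|HA\|$. Then
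$$HF(x)\supset\big(\sigma_0-\|HA\|/a\big)k(x)B_o,\qquad\operatorname{diam}F(x)=2\sqrt o\,k(x).$$
So (G) holds with $b=Hz$. For small $\varepsilon$, the method converges uniformly and geometrically to a sliding trajectory from every bounded initial approximation.

**Example 7.2.** Consider the boundary value problem of [1, Example 7.2]:
$$\dot x\in B_2\cap\Big\{z:\frac{(z_1-2)^2}{x_1^2+3}+z_2^2\le1\Big\},\qquad x(0)=(0,0),\quad x(1)=(0.75,\,0.5).$$
This is case (B). In [1] one has to check at each iteration that $z(t)$ is not equidistant from the two sets. Theorems 4.1 and 6.2 need no such check.

Moreover, every solution is normal. The point $(1/2,0)$ is interior to both sets for all $x$, which gives (N1) and the continuity of $F$. Suppose that (5.5) has a nonzero solution $\psi$. Then $\psi$ never vanishes, and $z(t)$ maximizes $\langle\psi(t),\cdot\rangle$ on the strictly convex set $F(x(t))$. Hence $z$ has a continuous representative.

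The relatively open set $S=\{t:z_1(t)>\sqrt3-1\}$ is nonempty, since the mean of $z_1$ is $0.75$. On $S$ we have $(z_1-2)^2/3<z_1^2$, so the elliptic constraint is inactive. Therefore $\dot\psi=0$ and $z=\psi/|\psi|$ on $S$. Thus $z$ is constant on each component of $S$, and continuity forces $S=[0,1]$. Then $z\equiv(0.75,0.5)$, which is not a unit vector. This contradiction proves (N2).

By Theorem 6.4, for small $\varepsilon$ and a start close to any given solution, the method converges uniformly and geometrically to a solution.
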